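# A/B Testing with Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Azevedo, Deng, Montiel Olea, Rao and Weyl (2020) determined the value of a small A/B test when idea quality has a smooth density with two power-law tails. We keep their model, with normal experimental noise, and allow any prior that has a finite negative mean and some mass above zero. When the right tail has no exponential moment, a one-dimensional minimization gives the value of a small experiment, up to factors tending to one in the value and in the sample size. For lighter tails we find the exact exponential rate. It follows that the marginal product of data at zero vanishes if and only if $\Pr(\Delta\ge x)=o(x^{-3}\log x)$, where $\Delta$ is quality. This settles the critical tail coefficient of three. We also prove converses to the fat-tails theorem. The value of data is regularly varying with positive index only if the right tail is regularly varying, and the known formula for the marginal product holds exactly when that tail is evenly spread over intervals of length $x/\sqrt{\log x}$.

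## 1 Introduction

An organization that screens ideas with randomized experiments must decide how thinly to spread its subjects. It can test a few ideas precisely or many ideas roughly. The choice turns on how much the first observations about an idea are worth. A classical answer is that they are worth almost nothing, since weak evidence seldom changes a decision.[^1]

Azevedo, Deng, Montiel Olea, Rao and Weyl (2020), henceforth ADMRW, showed that outliers can overturn this answer. Their main theorem concerns a prior with a negative mean and a smooth density whose two tails follow a power law with coefficient $\alpha\neq3$. The marginal product of data at zero is infinite if $\alpha<3$ and zero if $\alpha>3$. To our knowledge, this is still the most general small-sample result for their problem.[^2] It leaves open what happens at the critical coefficient, what happens without a power law, and which of the assumptions are necessary.

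This paper answers these three questions. Noise is normal, as in their model. Of the prior we require only a finite negative mean and a positive probability that the idea is good.

Our main result is a formula for the value $f(n)$ of testing an idea on $n$ users when $n$ is small. Let $\Delta$ be quality and $\sigma/\sqrt n$ the standard error of the test. Let $D=\mathbb E[\Delta^-]$ and $T(x)=\mathbb E[\Delta;\Delta\ge x]$. Whenever the right tail has no exponential moment, $f(n)$ is approximated by

$$
\tilde f(n)=De^{-u(n)^2/2},\qquad
u(n)=\inf_{x>0}\left\{\frac{x\sqrt n}{2\sigma}+\frac{\sigma}{x\sqrt n}\log\frac{D}{T(x)}\right\}. \tag{1}
$$

The error is a factor tending to one in the value and another in the sample size (Theorem 1). The prior may be discrete, asymmetric, or have an arbitrarily irregular tail.

Section 2 describes the model. Section 3 states Theorem 1 and draws three sets of conclusions. First, the boundary between zero and infinite marginal product lies at tails of order $x^{-3}\log x$, and we compute the marginal product on that boundary (Theorem 2). Second, we give necessary and sufficient conditions for the power-law behavior found by ADMRW (Theorem 3). Their theorem is a special case of the sufficiency half. Third, we identify the ideas that must be tested whatever the budget and the competing ideas (Corollary 1). Section 4 gives examples and treats nonnegative means. Proofs are in the Appendix.

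[^1]: See Radner and Stiglitz (1984), Chade and Schlee (2002), Keppo et al. (2008), and De Lara and Gossner (2020).

[^2]: We use the numbering of the August 2019 version of ADMRW, where the result is Theorem 2. Azevedo et al. (2023) solve the problem for normal priors. Sudijono et al. (2024) compute optimal allocations for general priors by dynamic programming and obtain analytic results in the normal case. Li et al. (2026) study small budgets when the decision follows a significance test of fixed level.

## 2 The A/B Testing Problem

### 2.1 Model

The model is that of ADMRW. A risk-neutral firm has $I$ ideas and $N>0$ users. The qualities $\Delta_i$ are independent, with priors $G_i$. The firm chooses real sample sizes $n_i\ge0$ with $\sum_i n_i\le N$. If $n_i>0$, it observes $\Delta_i$ plus independent normal noise of variance $\sigma_i^2/n_i$. It then implements any set of ideas and earns the sum of their qualities.

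### 2.2 Assumptions and Notation

We drop the subscript when discussing one idea. Except in Section 4.3, every prior satisfies

$$
\mathbb E|\Delta|<\infty,\qquad M\equiv\mathbb E[\Delta]<0,\qquad \Pr(\Delta>0)>0 .
$$

We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$, and $\phi,\Phi$ for the standard normal density and distribution function. For $x>0$, define

$$
\bar G(x)=\Pr(\Delta\ge x),\quad T(x)=\mathbb E[\Delta;\Delta\ge x],\quad D=\mathbb E[\Delta^-],\quad L(x)=\log\frac{D}{T(x)} .
$$

Thus $T(x)$ is the gain from implementing exactly the ideas of quality at least $x$, and $D$ is the loss from implementing all bad ideas. Because $M<0$, we have $L(x)\ge L_0\equiv\log(D/\mathbb E[\Delta^+])>0$.

The prior is *heavy tailed* if $\mathbb E[e^{\lambda\Delta}]=\infty$ for all $\lambda>0$, and *light tailed* otherwise. A positive function $R$ is *regularly varying* with index $p$, at zero or at infinity, if $R(rx)/R(x)\to r^p$ for every $r>0$. The symbol $\sim$ means that a ratio tends to one.

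## 3 Theoretical Results

### 3.1 The Production Function

The firm does best by implementing the ideas with positive posterior mean. Equivalently, it implements a tested idea when the t-statistic exceeds a threshold $t^*(n)$. If $\hat\Delta$ is the signal, the gain from the test is the *production function*

$$
f(n)=\mathbb E\big[\mathbb E[\Delta\mid\hat\Delta]^+\big]-M^+,\qquad f(0)=0 .
$$

An optimal experimentation strategy maximizes $\sum_i f_i(n_i)$ (ADMRW, Propositions 1 and 2). The *marginal product at zero* is $f'(0)=\lim_{n\to0}f(n)/n$, when this limit exists in $[0,\infty]$.

### 3.2 Main Results: The Value of Small Experiments

The first theorem covers all priors allowed by Section 2.2.

**Theorem 1** (Small Experiments under an Arbitrary Prior)**.**

1. *Suppose the prior is heavy tailed, and define $\tilde f$ by (1). For every $\epsilon\in(0,1)$ and all sufficiently small $n$,*
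$$
(1-\epsilon)\,\tilde f\big((1-\epsilon)n\big)\ \le\ f(n)\ \le\ (1+\epsilon)\,\tilde f\big((1+\epsilon)n\big).
$$
2. *Suppose the prior is light tailed. Then $\lambda^*=\sup\{\lambda\ge0:\mathbb E[\Delta e^{\lambda\Delta}]<0\}$ is positive and finite, and as $n\to0$,*
$$
\log f(n)\sim-\frac{(\sigma\lambda^*)^2}{2n}.
$$

Part 1 gives $f\sim\tilde f$ whenever either function is regularly varying. It also shows that, to this accuracy, the negative half of a heavy-tailed prior matters only through the number $D$.

To interpret the formula, fix an outlier size $x$ and let $a=x\sqrt n/\sigma$ be its expected t-statistic. In a small experiment, ordinary ideas look like ideas of quality zero. A t-statistic of $t$ favors quality $x$ over quality zero by the likelihood ratio $e^{at-a^2/2}$. This ratio makes the gain $T(x)$ outweigh the loss $D$ once $t$ reaches $a/2+L(x)/a$. So $u(n)$ is the weakest evidence at which some single outlier size justifies implementation.[^3] The theorem says that combining all outlier sizes does asymptotically no better than picking the best one.

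[^3]: The expression $a/2+L/a$ is the usual Bayes threshold between two normal hypotheses. Calculations of this kind underlie the phase diagrams for sparse normal means of Donoho and Jin (2004) and Genovese et al. (2012). Cai and Wu (2012) give a variational formula for the detection boundary under general signal distributions. Those results identify polynomial exponents in different decision problems. We need constant factors to compute $f'(0)$.

The second theorem locates the boundary between zero and infinite marginal product. Define

$$
K(x)=\frac{x^2\,T(x)}{4\sigma^2\log x}.
$$

**Theorem 2** (Marginal Product at Zero)**.**

1. *The following identity holds in $[0,\infty]$:*
$$
\limsup_{n\to0}\frac{f(n)}{n}=\limsup_{x\to\infty}K(x).
$$
*Both sides are finite if and only if $\bar G(x)=O(x^{-3}\log x)$.*
2. *For $0\le\kappa<\infty$, we have $f'(0)=\kappa$ if and only if*
$$
\lim_{x\to\infty}\frac{x^3\,\bar G(x)}{\log x}=\frac83\,\sigma^2\kappa .
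$$
3. *We have $f'(0)=\infty$ if and only if the prior is heavy tailed and $2\log(1/n)-u(n)^2\to\infty$ as $n\to0$. A sufficient condition is $K(x)\to\infty$.*

A pure power law with $\alpha=3$ therefore falls on the thin side of the boundary. The logarithm is the price of guarding against false positives. Outliers of size $x$ become visible with about $\sigma^2/x^2$ users. Near the boundary, however, they are so rare that acting on the evidence requires about $4\sigma^2\log x/x^2$ users. The ratio $K(x)$ is their value per user required.

The third theorem returns to power laws. For $\alpha>1$, let

$$
x_n=\sigma\sqrt{\frac{(\alpha-1)\log(1/n)}{n}} .
$$

**Theorem 3** (Power Laws: Necessary and Sufficient Conditions)**.** *Fix $\alpha>1$ and let $n\to0$.*

1. *The function $f$ is regularly varying at zero with index $(\alpha-1)/2$ if and only if $\bar G$ is regularly varying at infinity with index $-\alpha$. In that case,*
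$$
f(n)\sim\frac{\alpha}{\alpha-1}\,x_n\bar G(x_n),\qquad t^*(n)\sim\sqrt{(\alpha-1)\log(1/n)} .
$$
2. *The elasticity $nf'(n)/f(n)$ converges to $(\alpha-1)/2$ if and only if $\bar G$ is everywhere positive and, for every $s>0$,*
$$
\Pr\left(x\le\Delta<x+\frac{s\,x}{\sqrt{\log x}}\right)\sim\frac{\alpha s}{\sqrt{\log x}}\,\bar G(x)\qquad\text{as }x\to\infty. \tag{2}
$$
*In that case part 1 applies, and*
$$
f'(n)\sim\frac{\alpha}{2n}\,x_n\bar G(x_n),\qquad \Phi(-t^*(n))\sim\frac{f(n)}{|M|\log(1/n)} . \tag{3}
$$

To recover the theorem of ADMRW, suppose the prior has a density with $g(x)\sim\alpha c(x)x^{-\alpha-1}$ as $x\to+\infty$, where $c$ is slowly varying. Then $\bar G(x)\sim c(x)x^{-\alpha}$ and (2) holds. The threshold signal $\delta^*(n)=\sigma t^*(n)/\sqrt n$ is asymptotic to $x_n$, so (3) becomes their formula

$$
f'(n)\sim\tfrac12\,\alpha\,c(\delta^*(n))\,(\sigma t^*(n))^{-(\alpha-1)}\,n^{(\alpha-3)/2}.
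$$

Their conditions on smoothness and on the left tail, their lower bound on $c$, and the exclusion of $\alpha=3$ are all unnecessary. Among regularly varying tails, the formula holds exactly under (2). The second half of (3) is a further conclusion: it gives the optimal one-sided significance level, which the first-order behavior of $t^*(n)$ does not determine.

The two parts need different conditions because total and marginal product depend on different ideas. Total product comes from all ideas above $\delta^*(n)$. Marginal product comes from those within a few standard errors of $\delta^*(n)$, and when $\delta^*(n)=x$ a standard error is of order $x/\sqrt{\log x}$.[^4]

[^4]: The necessity of (2) is a Tauberian statement of Beurling's type; see Moh (1972) and Bingham and Ostaszewski (2014). We use the standard method of taking limits of translates, and give the argument in full.

### 3.3 The Optimal Experimentation Strategy

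Call an idea *indispensable* if it receives users in every optimal strategy of every A/B testing problem that contains it.

**Corollary 1** (Lean and Big Experimentation)**.**

1. *An idea is indispensable if and only if*
$$
\limsup_{x\to\infty}\frac{x^3\,\bar G(x)}{\log x}=\infty. \tag{4}
$$
2. *Fix $N$, and let all ideas share the same $G$ and $\sigma$. The optimal value of $\sum_i f(n_i)$ is unbounded in $I$ if and only if (4) holds. If instead $x^3\bar G(x)/\log x\to0$, there is an $\underline n>0$, independent of $I$, such that every experiment in an optimal strategy has at least $\underline n$ users.*
3. *Suppose each prior $G_i$ satisfies (2) with some $\alpha_i>3$. For sufficiently small $N$, every optimal strategy gives all users to one idea.*

Lean experimentation thus does not require a power law. It is enough that the tail be fat, in the sense of (4), along some sequence of outlier sizes. Part 3 extends the "go big" conclusion of ADMRW, which assumed a common prior and a convergent function $c$.

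## 4 Additional Results and Robustness

### 4.1 Examples

*The critical power law.* Suppose $\bar G(x)\sim cx^{-3}$, as for a shifted Student t prior with three degrees of freedom. Theorem 3 gives

$$
f(n)\sim\frac{3c}{4\sigma^2}\cdot\frac{n}{\log(1/n)} .
$$

*Weibull tails.* Suppose $-\log\bar G(x)\sim x^\beta$ with $0<\beta<1$. Then $L(x)\sim x^\beta$, and the infimum in (1) is asymptotically attained where $x^{2-\beta}=2(1-\beta)\sigma^2/n$. Theorem 1 gives

$$
\log f(n)\sim-\frac{(2-\beta)^2}{4(1-\beta)}\left(\frac{2(1-\beta)\sigma^2}{n}\right)^{\beta/(2-\beta)} .
$$

*Discrete priors.* An integer-valued prior with $\Pr(\Delta=k)\sim ck^{-\alpha-1}$ satisfies (2). In contrast, let the positive part of the prior sit on the points $\delta_k=\exp(k^{3/4})$, with $\bar G(\delta_k)=c\delta_k^{-\alpha}$. This tail is regularly varying. Its relative gaps, of order $k^{-1/4}$, are much longer than $1/\sqrt{\log\delta_k}=k^{-3/8}$, so (2) fails. Here $f$ is regularly varying, but the formula for $f'$ is false.

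### 4.2 Irregular Tails

The identity in Theorem 2 does not hold for lower limits, which is why part 3 of that theorem uses the full formula (1). Take $\sigma=1$, a large $\delta_1$, and $\log\delta_{k+1}=\delta_k^2/\sqrt{\log\delta_k}$. Put atoms at the $\delta_k$ so that $T(\delta_k)=1/\log\delta_k$, and put the remaining mass at $-1$. This prior is heavy tailed. The right limit of $K$ at $\delta_k$ is $1/(4\sqrt{\log\delta_k})$, so $\liminf K=0$.

Now let $n_k=2L(\delta_k)/\delta_k^2$ and $n_{k+1}\le n\le n_k$. Choosing $x=\sqrt{2L(\delta_{k+1})/n}\le\delta_{k+1}$ in (1) shows that $\tilde f(n)\ge T(\delta_{k+1})$. Hence

$$
\frac{\tilde f(n)}{n}\ge\frac{T(\delta_{k+1})}{n_k}\sim\frac{\sqrt{\log\delta_k}}{2\log\log\delta_k}\to\infty,
$$

and $f'(0)=\infty$.

### 4.3 Nonnegative Means

Let the prior have a finite mean and mass on both sides of zero. The identity $y^+=y+(-y)^+$ shows that $\Delta$ and $-\Delta$ have the same production function. So if $M>0$, our results on $f$ apply with the left tail in place of the right.

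If $M=0$, then

$$
\frac{f(n)}{\sqrt n}\to\frac{\mathbb E[\Delta^2]}{\sigma\sqrt{2\pi}}\in(0,\infty],
$$

so $f'(0)=\infty$ whatever the tails. To see this, put $\theta=\sqrt n/\sigma$ and write $f(n)=\max_t\mathbb E[\Delta\{\Phi(\theta\Delta-t)-\Phi(-t)\}]$. The integrand lies between $0$ and $\theta\Delta^2/\sqrt{2\pi}$, which gives the upper bound. Fatou's lemma at $t=0$ gives the lower bound. This is the familiar high value of information to an indifferent decision maker (see De Lara and Gossner, 2020).

## 5 Conclusion

With normal noise and a heavy-tailed prior of negative mean, the value of a small experiment is governed by the best single outlier size. This principle places the boundary for the marginal product at tails of order $x^{-3}\log x$, and it leads to exact conditions for the power-law formulas of ADMRW. Our results are limits as $n\to0$ and come without rates of convergence. Their accuracy at a given sample size has to be checked for the prior at hand.

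## A Proofs

### A.1 Notation

In proving the theorems we set $\sigma=1$, which amounts to replacing $n$ by $n/\sigma^2$. Write $\theta=\sqrt n$. The t-statistic is $\theta\Delta$ plus a standard normal variable. Define

$$
\ell(\delta,z)=\frac{\phi(z-\theta\delta)}{\phi(z)}=e^{\theta\delta z-\theta^2\delta^2/2},\qquad h(z)=\mathbb E[\Delta\,\ell(\Delta,z)] .
$$

Then $h(z)\phi(z)$ is the posterior mean at $z$ times the density of the t-statistic. Note that $\delta\,\ell(\delta,z)$ is nondecreasing in $z$, that $\ell\le e^{z^2/2}$, and that $\ell\le1$ when $\delta\le0\le z$. Limits are as $n\to0$ or $x\to\infty$.

We use three facts about a measurable function $R$ that is regularly varying with index $p$ (Bingham et al., 1987, Sections 1.3 and 1.5). The limit $R(rx)/R(x)\to r^p$ is uniform for $r$ in compact subsets of $(0,\infty)$. We have $R(x)=x^{p+o(1)}$. Finally, if the variation is at infinity and $p<-1$, then $\int_x^\infty R\sim xR(x)/|p+1|$.

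### A.2 Basic Results

The derivative formula below is Lemma A.2 of ADMRW. We check that it needs no density.

**Lemma A.1** (Regularity)**.** *The function $h$ is strictly increasing and has a unique zero $t^*(n)$, which is smooth in $n>0$. The function $f$ is bounded and continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with*

$$
f(n)=\int h^+\phi=\max_t\mathbb E[\Delta\,\Phi(\theta\Delta-t)],\qquad
nf'(n)=\frac\theta2\,\mathbb E[\Delta^2\phi(\theta\Delta-t^*)]>0. \tag{A.1}
$$

*Proof.* For each integer $k\ge0$, $\delta^k\ell(\delta,z)$ is bounded in $\delta$, locally uniformly in $z$ and $\theta>0$. We may therefore differentiate under the expectation, and $h'(z)=\theta\,\mathbb E[\Delta^2\ell]>0$. Since the prior has mass on both sides of zero, $h(\pm\infty)=\pm\infty$. The implicit function theorem gives the claims about $t^*$.

The identity $\int_t^\infty h\phi=\mathbb E[\Delta\Phi(\theta\Delta-t)]$ gives the formulas for $f$. Its derivative in $t$ vanishes at $t^*$, which gives the formula for $f'$. Finally, $M<0$ implies

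$$
0\le f(n)\le\sup_t\mathbb E[\Delta\{\Phi(\theta\Delta-t)-\Phi(-t)\}]\le\mathbb E[|\Delta|\min(1,\theta|\Delta|)] .
$$

The right side is bounded and tends to zero with $n$. □

Discarding the ideas with $0<\Delta<x$ in (A.1) yields, for all $x>0$ and all $t$,

$$
f(n)\ge T(x)\,\Phi(\theta x-t)-D\,\Phi(-t). \tag{A.2}
$$

Fubini's theorem relates the two tail functions:

$$
T(x)=x\bar G(x)+\int_x^\infty\bar G(y)\,dy,\qquad
\bar G(x)=\frac{T(x)}x-\int_x^\infty\frac{T(y)}{y^2}\,dy. \tag{A.3}
$$

### A.3 Proof of the Main Theorems

#### A.3.1 Proof of Theorem 1

**Part 1: Heavy Tails**

**Claim 1.** *$u(n)\to\infty$ and $\theta u(n)\to0$.*

*Proof.* Fix $B>0$. The expression minimized in (1) is at least $L_0/(\theta B)$ for $x\le B$, and at least $\sqrt{2L(B)}$ for $x>B$. Since $L(B)\to\infty$ as $B\to\infty$, the first statement follows.

For each fixed $x$, we have $\limsup\theta u(n)\le L(x)/x$. If $\inf_xL(x)/x$ were positive, then $T$, and hence $\bar G$, would decay exponentially. The prior would then be light tailed. □

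**Claim 2** (Upper Bound)**.** *For every $\rho>1$, $f(n)\le(1+o(1))\tilde f(\rho^2n)$.*

*Proof.* Let $u=u(\rho^2n)$ and $x_0=u/(\rho\theta)$, so that $x_0\to\infty$. Taking $x=rx_0$ in the definition of $u$ gives

$$
L(rx_0)\ge u^2\,(r-r^2/2),\qquad 0<r\le1. \tag{A.4}
$$

In particular, $T(x_0)\le De^{-u^2/2}=\tilde f(\rho^2n)$. Let $h_0(z)=\mathbb E[\Delta\,\ell(\Delta,z);\Delta<x_0]$. Because $h-h_0$ is nonnegative and integrates against $\phi$ to $T(x_0)$,

$$
f(n)\le T(x_0)+\int h_0^+\phi .
$$

It remains to show that the integral is $o(e^{-u^2/2})$.

Put $z_0=(1+\eta)u$, with $\eta>0$ to be chosen. For $0<r\le1$,

$$
\frac{\log\ell(rx_0,z_0)}{u^2(r-r^2/2)}=\frac{(1+\eta)/\rho-r/(2\rho^2)}{1-r/2}.
$$

The right side is monotone in $r\in[0,1]$. When $\eta=0$, its endpoint values are $1/\rho$ and $1-(1-1/\rho)^2$, both below one. We can therefore fix $\eta>0$ and $q\in(0,1)$, depending only on $\rho$, such that the ratio is at most $q$. By (A.4),

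$$
\ell(x,z_0)\le\big(D/T(x)\big)^q\qquad\text{for }0<x\le x_0. \tag{A.5}
$$

This bound does not depend on $n$, and it is integrable for every prior. Indeed, let $\mu(dx)=x\,G(dx)$ on $(0,\infty)$. This is a finite measure with $T(x)=\mu([x,\infty))$, so $\mu\{T\le s\}\le s$ for every $s>0$. Hence

$$
\int T^{-q}\,d\mu\le\int_0^\infty\min\big(\mathbb E[\Delta^+],\,y^{-1/q}\big)\,dy<\infty .
$$

By Claim 1, $\theta z_0\to0$, so $\ell(\delta,z_0)\to1$ for each fixed $\delta$. Dominated convergence, using (A.5) for $\delta>0$ and $\ell\le1$ for $\delta\le0$, gives

$$
h_0(z_0)\to M<0,\qquad \mathbb E[\Delta\,\ell(\Delta,z_0);0<\Delta<x_0]\to\mathbb E[\Delta^+].
$$

Since $h_0$ is nondecreasing, $h_0^+$ vanishes below $z_0$ for small $n$. For $0<\delta<x_0$ we have $\theta\delta<z_0$, and so $\Phi(\theta\delta-z_0)\le e^{-(z_0-\theta\delta)^2/2}=e^{-z_0^2/2}\ell(\delta,z_0)$. Therefore

$$
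\int h_0^+\phi\le\mathbb E[\Delta\,\Phi(\theta\Delta-z_0);0<\Delta<x_0]=O(e^{-z_0^2/2})=o(e^{-u^2/2}).\qquad\square
$$

**Claim 3** (Lower Bound)**.** *For every $\rho>1$, $f(\rho^2n)\ge(1-o(1))\tilde f(n)$.*

*Proof.* Choose $x=x(n)$ such that, with $a=\theta x$ and $L=L(x)$,

$$
v\equiv a/2+L/a\le u(n)+u(n)^{-2}.
$$

By Claim 1, $v\to\infty$, $\theta v\to0$, and $De^{-v^2/2}\sim\tilde f(n)$. Since $L_0/x\le\theta v$, we have $x\to\infty$ and thus $L\to\infty$. Moreover,

$$
L=av-a^2/2,\qquad T(x)=De^{-v^2/2}\,e^{(v-a)^2/2},\qquad 0<a<2v .
$$

It suffices to prove the claim along sequences on which $a/v$ converges to some $r\in[0,2]$.

Suppose $r>0$. Inequality (A.2), at sample size $\rho^2n$ and with $t=v$, gives

$$
\frac{f(\rho^2n)}{De^{-v^2/2}}\ge e^{(v-a)^2/2}\,\Phi(\rho a-v)-o(1).
$$

If $\rho r>1$, then $\Phi(\rho a-v)\to1$, which is enough. If $\rho r\le1$, the logarithm of the product is $\tfrac12v^2\{(1-r)^2-(1-\rho r)^2+o(1)\}$, which tends to infinity.

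Suppose $r=0$, and take $t=v/\sqrt\rho$. Since $L\sim av$,

$$
\Phi(\rho a-t)=\int_t^\infty e^{\rho az-\rho^2a^2/2}\phi(z)\,dz\ge e^{\rho at-\rho^2a^2/2}\,\Phi(-t)=e^{(\sqrt\rho+o(1))L}\,\Phi(-t).
$$

Because $L\to\infty$, eventually $T(x)\Phi(\rho a-t)\ge2D\Phi(-t)$. Then (A.2) gives $f(\rho^2n)\ge D\Phi(-v/\sqrt\rho)$, which exceeds $De^{-v^2/2}$ for large $v$. □

Claim 2 with $\rho^2=1+\epsilon$, and Claim 3 with $\rho^2=1/(1-\epsilon)$, prove part 1 of the theorem.

**Part 2: Light Tails**

Let $H(\lambda)=\mathbb E[\Delta e^{\lambda\Delta}]\in(-\infty,\infty]$ for $\lambda\ge0$. This function is nondecreasing, is strictly increasing where finite, and tends to infinity. For a light-tailed prior, $H(\lambda)\to M<0$ as $\lambda\to0$. So $0<\lambda^*<\infty$, with $H<0$ below $\lambda^*$ and $H>0$ above it. Monotone convergence, applied to the positive and negative parts, gives

$$
h(\lambda/\theta)=\mathbb E\big[\Delta e^{\lambda\Delta-\theta^2\Delta^2/2}\big]\to H(\lambda).
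$$

For $\lambda>\lambda^*$, the bound $f(n)\ge h(\lambda/\theta)\Phi(-\lambda/\theta)$ yields $\liminf n\log f(n)\ge-\lambda^2/2$.

For $0<\lambda<\lambda^*$, the function $h^+$ eventually vanishes below $\lambda/\theta$. Chernoff's bound $\Phi(a-t)\le e^{at-t^2/2}$, valid for $t\ge0$, then yields

$$
f(n)\le\mathbb E[\Delta^+\Phi(\theta\Delta-\lambda/\theta)]\le e^{-\lambda^2/(2n)}\,\mathbb E[\Delta^+e^{\lambda\Delta}].
$$

The last expectation is finite because $H(\lambda)<0$. Letting $\lambda\to\lambda^*$ from each side completes the proof. □

#### A.3.2 Proof of Theorem 2

Given $\gamma>0$, write $b=\sqrt{2\gamma\log(1/n)}$ and $x_n=b/\theta$, so that $e^{-b^2/2}=n^\gamma$. This agrees with the text when $\gamma=(\alpha-1)/2$. As $n$ decreases to zero, $x_n$ increases continuously to infinity, and $x_{rn}\sim r^{-1/2}x_n$ for fixed $r>0$.

**Lemma A.2** (Cutoff Bounds)**.** *For $\gamma>0$ and $\epsilon\in(0,1)$, there is an $\eta>0$ such that the following hold for small $n$.*

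1. *$f(n)\ge(1-\epsilon)\,T((1+\epsilon)x_n)-O(n^{\gamma(1+\eta)})$.*
2. *If $T(x)\le x^{-2\gamma+o(1)}$, then $f(n)\le(1+\epsilon)\,T((1-\epsilon)x_n)+O(n^{\gamma(1+\eta)})$.*

*Proof.* For part 1, use (A.2) with $x=(1+\epsilon)x_n$ and $t=(1+\epsilon/2)b$.

For a light-tailed prior, part 2 is immediate from Theorem 1. Suppose the prior is heavy tailed. Put $r=1-\epsilon/2$, and choose $\eta>0$ so small that

$$
r^2\le1-2\eta,\qquad \tfrac12\big(r+(1-2\eta)/r\big)\ge1+\eta .
$$

Let $y_n=n^{-(1-\eta)/2}$. We bound $\psi(x)=\theta x/2+L(x)/(\theta x)$ on three ranges.

- If $x\ge rx_n$, then $\psi(x)^2\ge2L(x)$, so $De^{-\psi(x)^2/2}\le T(rx_n)$.
- If $x\le y_n$, then $\psi(x)\ge L_0n^{-\eta/2}\ge(1+\eta)b$.
- If $y_n<x<rx_n$, the hypothesis gives $L(x)\ge L(y_n)\ge(1-2\eta)b^2/2$. With $s=x/x_n$, this implies $\psi(x)\ge\frac b2(s+(1-2\eta)/s)$. The right side decreases in $s\in(0,r]$, so again $\psi(x)\ge(1+\eta)b$.

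Thus $\tilde f(n)\le T(rx_n)+Dn^{\gamma(1+\eta)}$. Now apply Theorem 1 with $\epsilon/2$, noting that $rx_{(1+\epsilon/2)n}\ge(1-\epsilon)x_n$ for small $n$. □

*Proof of Theorem 2.* Take $\gamma=1$. Then $n\sim4\log x_n/x_n^2$, so for fixed $r>0$,

$$
T(rx_n)/n=(1+o(1))\,r^{-2}K(rx_n).
$$

Part 1 of Lemma A.2, with $\epsilon\to0$, gives

$$
\limsup f(n)/n\ge\limsup K,\qquad\liminf f(n)/n\ge\liminf K .
$$

If $\limsup K<\infty$, part 2 of the lemma applies and gives both reverse inequalities. This proves the identity in part 1 of the theorem. It also proves that $K\to\infty$ implies $f'(0)=\infty$, and that, for finite $\kappa$, $f'(0)=\kappa$ if and only if $K\to\kappa$.

To pass from $T$ to $\bar G$, use (A.3) and $\int_x^\infty y^{-p}\log y\,dy\sim x^{1-p}\log x/(p-1)$ for $p>1$. They show that $T=O(x^{-2}\log x)$ is equivalent to $\bar G=O(x^{-3}\log x)$. They also show that $T=(4\kappa+o(1))x^{-2}\log x$ is equivalent to $\bar G=(8\kappa/3+o(1))x^{-3}\log x$. This completes parts 1 and 2.

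Finally, by Theorem 1, a light-tailed prior has $f'(0)=0$, and a heavy-tailed prior has $f(n)/n\to\infty$ exactly when $\tilde f(n)/n\to\infty$. This is part 3. □

#### A.3.3 Proof of Theorem 3

Throughout, $\gamma=(\alpha-1)/2$.

**Part 1: The Production Function**

By (A.3), $\bar G$ is regularly varying with index $-\alpha$ if and only if $T$ is regularly varying with index $-2\gamma$. In that case $T(x)\sim\frac{\alpha}{\alpha-1}x\bar G(x)$.

If $T$ is regularly varying with index $-2\gamma$, then $T(x_n)=n^{\gamma+o(1)}$, so the error terms in Lemma A.2 are negligible. Letting $\epsilon\to0$ gives $f(n)\sim T(x_n)$, which is regularly varying with index $\gamma$.

Conversely, let $f$ be regularly varying with index $\gamma$. The error terms are then $o(f(n))$. Part 1 of the lemma gives $T(x)\le x^{-2\gamma+o(1)}$, so part 2 applies. Fix $r>0$ and $\epsilon<1/2$, and put $n_\pm=(1\pm2\epsilon)^2n/r^2$. For small $n$ we have $(1+\epsilon)x_{n_+}\le rx_n\le(1-\epsilon)x_{n_-}$, and hence

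$$
\frac{1-o(1)}{1+\epsilon}\,f(n_-)\le T(rx_n)\le\frac{1+o(1)}{1-\epsilon}\,f(n_+).
$$

Letting $\epsilon\to0$ gives $T(rx_n)\sim r^{-2\gamma}f(n)$ for every $r>0$. So $T$ is regularly varying with index $-2\gamma$.

**Part 2: The Threshold**

From here on we may assume that $\bar G$ is regularly varying with index $-\alpha$, because each condition in part 2 of the theorem implies this. If $nf'/f\to\gamma$, integration shows that $f$ is regularly varying with index $\gamma$, and Part 1 applies. If (2) holds, consider the grid $\xi_{k+1}=\xi_k+\xi_k/\sqrt{\log\xi_k}$ with $\xi_0=2$. It satisfies $\xi_k\to\infty$, $\xi_{k+1}/\xi_k\to1$, and

$$
\bar G(\xi_{k+1})/\bar G(\xi_k)=(\xi_{k+1}/\xi_k)^{-\alpha+o(1)} .
$$

Multiplying over the grid between $x$ and $rx$, and using monotonicity at the ends, gives $\bar G(rx)/\bar G(x)\to r^{-\alpha}$.

Fix $\epsilon\in(0,1/2)$, and now let $y_n=n^{-(1-\epsilon^2/2)/2}$. Then $\theta y_nb\to0$. Regular variation and dominated convergence give, uniformly in $0\le z\le2b$,

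$$
T(y_n)=n^{\gamma(1-\epsilon^2/2)+o(1)},\qquad \mathbb E[\Delta\,\ell(\Delta,z);\Delta<y_n]\to M. \tag{A.6}
$$

**Claim 4.** *$t^*(n)\sim b$.*

*Proof.* By (A.6) and $\ell\le e^{z^2/2}$,

$$
h((1-\epsilon)b)\le M+o(1)+T(y_n)\,n^{-\gamma(1-\epsilon)^2}\to M<0 .
$$

For $x_n\le\delta<(1+\epsilon)x_n$ and $z=(1+\epsilon)b$, we have $2\log\ell=z^2-(z-\theta\delta)^2\ge(1+2\epsilon)b^2$. Hence

$$
h((1+\epsilon)b)\ge-D+\big\{T(x_n)-T((1+\epsilon)x_n)\big\}\,n^{-\gamma(1+2\epsilon)}\to\infty,
$$

because the term in braces is $n^{\gamma+o(1)}$. So the zero of $h$ eventually lies between $(1-\epsilon)b$ and $(1+\epsilon)b$. □

This completes part 1 of the theorem.

**Part 3: The Marginal Product**

Write $t=t^*(n)$ and $\delta^*=t/\theta\sim x_n$. Define

$$
Q=\frac{\alpha\,\delta^*\bar G(\delta^*)}{t},\qquad
J_n=\frac{\delta^*}{Q}\,\mathbb E\big[\phi(\theta\Delta-t);\ |\Delta-\delta^*|\le\delta^*/2\big].
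$$

By Part 1, $tQ\sim2\gamma f(n)$ and $Q=n^{\gamma+o(1)}$. Following ADMRW, we separate ordinary ideas from ideas near the threshold.

**Claim 5.** *Both $nf'(n)/(\gamma f(n))$ and $|M|\phi(t)/Q$ equal $(1+o(1))J_n+o(1)$.*

*Proof.* Let $S_j=\mathbb E[\Delta^j\phi(\theta\Delta-t)]$ for $j=1,2$. Lemma A.1 gives $S_1=0$ and $nf'(n)=\theta S_2/2$. We split each expectation into three regions.

(i) The region $\Delta<y_n$ contributes $(M+o(1))\phi(t)$ to $S_1$, by (A.6). There $|\Delta|\,\ell(\Delta,t)$ is at most $2y_n$ for positive $\Delta$ and at most $1/\theta$ for negative $\Delta$. Both bounds are $o(\delta^*)$, so the contribution to $S_2$ is $o(\delta^*\phi(t))$.

(ii) Consider the region where $\Delta\ge y_n$ and $|\Delta-\delta^*|>\epsilon\delta^*$. Here $\phi(\theta\Delta-t)\le\phi(\epsilon t)$. Since $y\phi(y)$ decreases for $y\ge1$, we also have $\Delta\,\phi(\theta\Delta-t)\le(1+\epsilon)\delta^*\phi(\epsilon t)$ for small $n$. By (A.6) and Claim 4,

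$$
T(y_n)\,\phi(\epsilon t)=n^{\gamma(1+\epsilon^2/2)+o(1)}=o(Q).
$$

So this region contributes $o(Q)$ to $S_1$ and $o(\delta^*Q)$ to $S_2$. It contributes $o(1)$ to $J_n$, because $\delta^*\le2\Delta$ on the event defining $J_n$.

(iii) The region $|\Delta-\delta^*|\le\epsilon\delta^*$ therefore accounts for $J_n-o(1)$. Its contribution to $S_j$ is $(\delta^*)^{j-1}Q\,(J_n-o(1))$ times a factor between $(1-\epsilon)^j$ and $(1+\epsilon)^j$.

The quantities in the claim do not depend on $\epsilon$, which is arbitrary. Thus $S_1=0$ gives the statement about $\phi(t)$. Substituting it into (i) gives $S_2/(\delta^*Q)=(1+o(1))J_n+o(1)$. To finish, note that $\theta\delta^*Q/2=tQ/2\sim\gamma f(n)$. □

**Claim 6.** *$J_n\to1$ if and only if (2) holds.*

*Proof.* Let $w(x)=x/\sqrt{\log x}$, and define measures on the line by

$$
\nu_x(A)=\frac{\sqrt{\log x}}{\alpha\,\bar G(x)}\,\Pr\left(\frac{\Delta-x}{w(x)}\in A\right).
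$$

Condition (2) says that $\nu_x([0,s))\to s$ for all $s>0$. By Claim 4, $\tau_n\equiv t/\sqrt{\log\delta^*}\to\tau\equiv2\sqrt\gamma$. A change of variables gives

$$
J_n=\int_{|y|\le\frac12\sqrt{\log\delta^*}}\tau_n\,\phi(\tau_ny)\,\nu_{\delta^*}(dy). \tag{A.7}
$$

Regular variation of $\bar G$ has two consequences.

(a) Fix $z$ and let $x'=x+zw(x)$. Then $w(x')\sim w(x)$ and $\bar G(x')\sim\bar G(x)$. So, up to a factor tending to one, $\nu_{x'}$ is the image of $\nu_x$ under $y\mapsto(y-z)\,w(x)/w(x')$.

(b) Suppose $\nu_x([0,4))$ is bounded for large $x$. Then $\nu_x([k,k+1))$ is bounded uniformly over large $x$ and integers $|k|\le\frac12\sqrt{\log x}+1$. Indeed, $x'=x+kw(x)$ lies in $[x/3,2x]$, so $w(x)\le4w(x')$, and the normalizing constants at $x$ and $x'$ have a bounded ratio. Consequently, the part of (A.7) with $|y|>B$ tends to zero as $B\to\infty$, uniformly in small $n$.

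Assume (2). By (a), $\nu_x([z,z+s))\to s$ for all $z$ and all $s>0$, so $\nu_x$ converges vaguely to Lebesgue measure. By (b), $J_n\to\int\tau\phi(\tau y)\,dy=1$.

Conversely, assume $J_n\to1$. Since $\delta^*(n)$ is continuous and diverges, every large $x$ equals $\delta^*(n)$ for some $n=n(x)$, with $n(x)\to0$. Then (A.7) shows that $\nu_x([0,4))$ is bounded, so (b) applies. Every sequence $x\to\infty$ therefore has a subsequence along which $\nu_x$ converges vaguely to some measure $\nu$.

Fix $z$, and evaluate (A.7) at $\delta^*=x+zw(x)$ along this subsequence. By (a) and (b), the limit is $\int\tau\phi(\tau(y-z))\,\nu(dy)=1$. Equivalently,

$$
\int e^{\tau^2zy}\,\tau\phi(\tau y)\,\nu(dy)=e^{\tau^2z^2/2}\qquad\text{for all }z .
$$

By uniqueness of moment generating functions, $\tau\phi(\tau y)\,\nu(dy)$ is the normal law with mean zero and variance $\tau^{-2}$. Hence $\nu$ is Lebesgue measure. All subsequential limits agree, which proves (2). □

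**Part 4: Completing the Proof**

Claims 5 and 6 show that $nf'(n)/f(n)\to\gamma$ if and only if (2) holds. In that case $f'(n)\sim\gamma f(n)/n$, which is the first formula in (3). Claim 5 also gives $|M|\phi(t)\sim Q\sim2\gamma f(n)/t$. Therefore

$$
\Phi(-t)\sim\frac{\phi(t)}t\sim\frac{2\gamma f(n)}{|M|\,t^2}\sim\frac{f(n)}{|M|\log(1/n)} .\qquad\square
$$

### A.4 Proof of Corollary 1

By Lemma A.1, optimal strategies exist and use all $N$ users.

**Part 1.** Suppose idea 1 satisfies (4), so that $\limsup_{m\to0} f_1(m)/m=\infty$ by Theorem 2. If $n_1=0$ at an optimum, then $n_j>0$ for some other idea $j$. Moving $m$ users from $j$ to idea 1 loses $O(m)$ and gains $f_1(m)$. For suitable small $m$ this is an improvement, a contradiction.

If (4) fails, Theorem 2 and Lemma A.1 give $B\equiv\sup_{m>0}f_1(m)/m<\infty$. Let the only other idea have a shifted Student t prior with two degrees of freedom and negative mean. By Theorem 3, $f_2'>B$ on $(0,N]$ when $N$ is small. Any users given to idea 1 would then be strictly more productive on idea 2, so idea 1 is not tested.

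**Part 2.** If (4) fails, the total gain is at most $BN$. If it holds, then for any $m\le N$ and $I\ge N/m$ the firm can gain $\lfloor N/m\rfloor f(m)$, which is unbounded in $m$.

Now suppose $x^3\bar G(x)/\log x\to0$, so that $f'(0)=0$. Choose $n_0\in(0,N)$ such that $f(m)/m<f(N)/N$ for $0<m<n_0$. An optimal strategy gains at least $f(N)$, so its largest experiment has at least $n_0$ users. Merging any other experiment, of size $m>0$, into the largest cannot be an improvement. Hence

$$
f(m)/m\ge\min_{[n_0,N]}f'>0 .
$$

Since $f'(0)=0$, this bounds $m$ below by a positive constant that does not depend on $I$.

**Part 3.** By Theorem 3, $nf_i'(n)/f_i(n)\to(\alpha_i-1)/2>1$. For small $N$, every ratio $f_i(n)/n$ is therefore strictly increasing on $(0,N]$. If at least two ideas are tested, then

$$
\sum_if_i(n_i)<\sum_i\frac{n_i}{N}\,f_i(N)\le\max_if_i(N),
$$

so the strategy is not optimal. □
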